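# The Structure of Self-Consistent Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed set $S\subset\mathbb R^p$ is self-consistent for a random vector $X$ if the point $Y$ of $S$ nearest to $X$ satisfies $E[X|Y]=Y$. The definition covers principal points, curves and surfaces, but it prescribes neither a dimension nor any smoothness. We show that self-consistency alone forces a reduction of dimension. If $X$ has a finite mean and a positive, locally Lipschitz density, then $S$ is either the whole space or a rectifiable set of locally finite $(p-1)$-dimensional measure. In the second case $S$ is asymptotically flat outside a closed set of dimension at most $p-2$, and the distribution of $Y$ is a countable mixture of atoms and of densities on smooth curves and surfaces. The dichotomy fails for Hölder densities of every exponent below one. The proof rests on a monotonicity formula for self-consistent sets, and the results apply to all large-sample limits of fixed points of the $k$-means algorithm.

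*Key words and phrases:* Domain of attraction; $k$-means algorithm; mean squared error; monotonicity formula; principal curves; principal points; rectifiability; self-consistency.

## 1. INTRODUCTION

Tarpey and Flury (1996) proposed the equation $E[X|Y]=Y$ as the common basis of principal components, principal points (Flury, 1990) and principal curves and surfaces (Hastie and Stuetzle, 1989). In each of these methods $Y$ is the point nearest to $X$ in a set whose type is chosen in advance. Their Lemma 2.1 allows the set to be arbitrary, and their examples include crossing lines, concentric spheres, and a line together with two points. This raises the converse question: what can a self-consistent set be? The definition does not visibly exclude fractals, or sets that reproduce $X$ exactly in one region and simplify it in another.

We prove that for a positive, locally Lipschitz density there is a gap. Either $Y=X$, or at least one full dimension is lost everywhere, and $Y$ is distributed on countably many points, curves and surfaces. No optimality, connectedness or regularity of the set is assumed.

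The earlier results known to us fix the dimension beforehand. Duchamp and Stuetzle (1996) study smooth planar principal curves and show that they are saddle points of the mean squared error, so arguments based on minimality are unavailable. Delattre and Fischer (2020) and O'Brien, Kobayashi and Kim (2025) describe minimizers under a constraint on length. Buttazzo, Mainini and Stepanov (2009) treat stationary sets of a functional penalized by length. Graf, Luschgy and Pagès (2012) compare local errors for optimal finite sets. For arbitrary closed sets, Menne and Santilli (2019) show that the points with a nontrivial domain of attraction form a rectifiable set. We use their theorem, but it says nothing about the remaining points, which may fill a region. Those points are the main difficulty here.

Section 2 states the theorems and gives examples. Section 3 derives the monotonicity formula, and Section 4 shows that flatness at one scale persists at all smaller scales. Section 5 bounds the set where flatness never occurs, and Section 6 completes the proof of the gap. Section 7 treats the $k$-means algorithm, and Section 8 discusses what remains open.

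## 2. SELF-CONSISTENT SETS

Throughout, $X$ is a $p$-variate random vector, $p\ge2$, with density $f$ and $E|X|<\infty$. We fix a connected open set $\Omega$ on which $f$ is positive and locally Lipschitz. For a nonsingular normal distribution one may take $\Omega=\mathbb R^p$, and for the uniform distribution on a convex body, its interior.

For a nonempty closed set $S$, let $d(x)$ be the distance from $x$ to $S$. Let $\pi(x)$ be a Borel choice of nearest point, which is unique for almost every $x$. The *domain of attraction* of $y\in S$ is the closed convex set $D_y=\{x:|x-y|=d(x)\}$.

**DEFINITION 2.1.** The set $S$ is *self-consistent* for $X$ if $Y=\pi(X)$ satisfies $E[X|Y]=Y$ almost surely.

We write $B(a,r)$ for a closed ball and $\mathcal H^m$ for $m$-dimensional Hausdorff measure. A set is *$m$-rectifiable* if countably many Lipschitz images of $\mathbb R^m$ cover it up to an $\mathcal H^m$-null set. Closed sets *converge* if their distance functions converge locally uniformly. A *blow-up* of $S$ at $a$ is a limit of $(S-a)/s_n$ with $s_n\downarrow0$. We call $S$ *flat* at $a$ if there are $r,C,\alpha>0$ such that, for all $b\in S\cap B(a,r)$ and $s\le r$, the set $S\cap B(b,s)$ lies within $Cs^{1+\alpha}$ of a hyperplane.

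**THEOREM 2.1.** *Let $S$ be self-consistent for $X$. Then either $\Omega\subset S$, or the following hold:*

(i) *$S\cap\Omega$ is $(p-1)$-rectifiable, and $\mathcal H^{p-1}(S\cap Q)<\infty$ for every compact $Q\subset\Omega$.*

(ii) *There is a set $J\subset S\cap\Omega$, closed in $\Omega$ and of Hausdorff dimension at most $p-2$, such that $S$ is flat at every point of $(S\cap\Omega)\setminus J$.*

(iii) *Every blow-up at a point of $J$ is a cone. If $p=2$, each such cone consists of $n\ge3$ rays meeting at equal angles, and $J$ has no accumulation point in $\Omega$.*

We call the points of $J$ *junctions*. The next theorem is a quantitative version of the gap, and it has content even for finite sets.

**THEOREM 2.2.** *For each compact $Q\subset\Omega$ there are positive constants $c,C,N,r_*$, depending only on $f$ and $Q$, with the following property. Let $S$ be self-consistent for $X$, and put $\sigma^2=E[|X-Y|^2\,1\{X\in Q\}]$. Then:*

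(i) *$E[\,|X-Y|^2\mid X\in B(x,r)]\ge c\sigma^2r^2$ for all $x\in Q$ and $r\le r_*$.*

(ii) *If $\sigma>0$, then $\mathcal H^{p-1}(S\cap Q)\le C(2+1/\sigma)^N$, and for all $\varepsilon>0$,*
$$P(X\in Q,\ |X-Y|\le\varepsilon)\le C(2+1/\sigma)^N\varepsilon .$$

The third theorem describes the distribution of $Y$ and needs no regularity of $f$. Let $S_m=\{y\in S:\dim D_y=p-m\}$.

**THEOREM 2.3.** *If $S$ is self-consistent for $X$, there are functions $g_m\ge0$ such that*
$$P(Y\in A)=\sum_{m=0}^p\int_{A\cap S_m}g_m\,d\mathcal H^m$$
*for all Borel sets $A$. Each $S_m$ is covered, up to an $\mathcal H^m$-null set, by countably many $m$-dimensional $C^2$ manifolds. Almost surely, the only blow-up of $S$ at $Y$ is the linear space $(D_Y-Y)^\perp$.*

See the Appendix for a proof.

If $Y\in S_p$, then $X=Y\in S$. So when $\Omega=\mathbb R^p$, Theorem 2.1 removes the term $m=p$ unless $S=\mathbb R^p$.

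**EXAMPLE 2.1.** *Stars.* Let $X\sim N_p(0,I_p)$. Let $S$ be the product of $\mathbb R^{p-2}$ with $n\ge3$ equally spaced rays from the origin of $\mathbb R^2$. By reflection symmetry, $S$ is self-consistent. It has dimension $p-1$, its junctions have dimension $p-2$, and $P(|X-Y|\le\varepsilon)$ is of order $\varepsilon$. The mean squared error in $B(0,r)$ is of order $r^2/n^2$. Thus both dimension bounds are sharp, and so are the powers of $r$ and $\varepsilon$ in Theorem 2.2.

**EXAMPLE 2.2.** *Hölder densities.* Let $F\subset\mathbb R$ be any nonempty compact set, let $k\ge2$, and put $g(x)=c\min\{\operatorname{dist}(x,F),1\}^k$ with $c$ small. In each component of $\mathbb R\setminus F$ take a solution of $y'=g(y)$ and mark the points $y_j=y(j)$, $j\in\mathbb Z$. Let $S$ consist of $F$ and all marked points.

The domain of attraction of $y_j$ is an interval of length comparable to $h_j=g(y_j)$, and these intervals cover $\mathbb R\setminus F$. Since $|g'|\le kg^{1-1/k}$, the mean of the interval under the density $e^{-|x|}/2$ is $y_j+O(h_j^{2-1/k})$. Multiply the density there by $1+\epsilon_j\chi_j$, where $\chi_j$ is one period of a sine wave vanishing at the endpoints. Some $\epsilon_j=O(h_j^{1-1/k})$ moves the mean to $y_j$.

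After normalization, the new density is positive and Hölder continuous with exponent $1-1/k$, and $S$ is self-consistent. Adding independent normal coordinates gives the self-consistent set $S\times\mathbb R^{p-1}$. It contains a slab if $F$ is an interval. If $F$ is a Cantor set, it can have any dimension between $p-1$ and $p$.

## 3. A MONOTONICITY FORMULA

In Sections 3–6, $S$ is self-consistent and $Q\subset\Omega$ is compact. Enlarging $Q$ only increases $\sigma$, so we take $Q$ connected. Let $Q_j$ be the closed $j\delta_0$-neighborhood of $Q$, with $\delta_0>0$ chosen so that $Q_5\subset\Omega$. Constants depend on $p$, $Q$, $\delta_0$ and bounds for $f$, $1/f$ and $|\nabla f|$ on $Q_5$. They never depend on $S$.

For $a\in S$ define
$$w_a(x)=|x-a|^2-d(x)^2=\max_{y\in S}\{2(x-a)\cdot(y-a)-|y-a|^2\}.\tag{3.1}$$
This function is convex (Asplund, 1973), and $0\le w_a(x)\le|x-a|^2$. As in the theory of the Monge–Ampère equation (Caffarelli, 1991), we work with its sublevel sets in place of balls. Put
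$$K(a,r)=\{w_a\le r^2\},\qquad \rho(a,r)=\sup_{x\in K(a,r)}|x-a|,\qquad \kappa(a,r)=\rho(a,r)/r .$$
We call $\kappa\in[1,\infty]$ the *elongation*.

When only one center is involved, we take $a=0$ and omit it. By convexity,
$$B(0,r)\subset K(r)\subset K(\lambda r)\subset\lambda^2K(r),\qquad\lambda\ge1.\tag{3.2}$$
Hence $\rho$ is nondecreasing, and it is either continuous or identically infinite.

Let $W=w(X)$ and $V=|Y|^2$. Then $W-V=2(X-Y)\cdot Y$, so self-consistency gives
$$E[W|Y]=V.\tag{3.3}$$
For the event $U=\{V\le r^2\}$, Markov's inequality yields
$$P(U)\le2P(U,\ W\le2r^2).\tag{3.4}$$
Moreover,
$$X\in\tfrac12K(r)\quad\text{implies}\quad V\le r^2.\tag{3.5}$$
Indeed, let $x\in K(r)$ and $y=\pi(x/2)$. Then $x\cdot y-|y|^2=w(x/2)\ge0$, and so $r^2\ge2x\cdot y-|y|^2\ge|y|^2$.

Our first lemma shows that a large elongation confines $S$ to a thin slab.

**LEMMA 3.1.** *Let $a\in S\cap Q_3$ and $r\le\delta_0$. There is a vector $e$ with $a\pm e\in K(a,r)$ and $|e|\ge c\min\{\rho(a,r),\delta_0\}$. Consequently,*
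$$2|e\cdot(y-a)|\le r^2+|y-a|^2\quad\text{for all }y\in S.\tag{3.6}$$

PROOF. Put $R=\min\{\rho,\delta_0\}$ and $K'=K(r)\cap B(0,R)$, and choose $v\in K'$ with $|v|=R$. The set $(3v+K')/8$ lies in $\frac12K(r)$, and its points have norm at least $R/4$. By (3.5),
$$P(U,\ |X|\ge R/4)\ge c\operatorname{vol}K'.$$
On the other hand, the event $\{W\le2r^2,\ |X|<R/4\}$ implies $X\in2K'$, so it has probability at most $C\operatorname{vol}K'$. By (3.4), $P(U)\le CP(U,\ |X|\ge R/4)$. Therefore $E[\,|X|\mid U]\ge c_1R$.

If $r\ge c_1R/2$, any $e$ of length $r$ will do. Otherwise $Z=X-Y$ satisfies $E[\,|Z|\mid U]\ge c_1R/2$ and $E[Z|U]=0$. So for some coordinate $i$ and $A=\{Z_i>0\}$, the vector $z=E[Z1_A|U]$ has length at least $c_1R/(4p)$. With $m=E[Y|U]$,
$$m+z=E[X1_A+Y1_{A^c}|U],\qquad m-z=E[Y1_A+X1_{A^c}|U].$$
Since $w(Y)=V$, Jensen's inequality and (3.3) give $w(m\pm z)\le E[W+V|U]\le2r^2$. Also $w(-m)\le r^2$. Hence $w(\pm z/2)\le3r^2/2$, and we take $e=z/3$. Finally, (3.6) follows from (3.1) at $a\pm e$. □

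Write $\eta(t)=(r^2-t)_+$ and $\Delta=|\eta(W)-\eta(V)|$. Define
$$I(r)=E\,\eta(W)^2,\qquad \Theta(r)=r^{-p-4}E[\eta(W)^2-\eta(|X|^2)^2],$$
$$D(r)=E[(W-V)(\eta(V)-\eta(W))].$$
The quantity $\Theta$ is nonnegative, and it vanishes if $S=\mathbb R^p$. It measures the approximation error near $a$ relative to the scale $r$. Because $\eta$ is nonincreasing and 1-Lipschitz,
$$D=E[|W-V|\Delta]\ge E\Delta^2.\tag{3.7}$$

**LEMMA 3.2.** *If $a\in S\cap Q_3$ and $\rho(a,r)\le\delta_0$, then*
$$r\Theta'(r)\le-2r^{-p-4}D(r)+C\rho(r)\Theta(r).\tag{3.8}$$

PROOF. Almost everywhere $\nabla w=2\pi$, so $x\cdot\nabla w=w+|\pi|^2$. The field $x\,\eta(w)^2f$ is Lipschitz with compact support, and its divergence integrates to zero:
$$pI-2E[\eta(W)(W+V)]+\int\eta(w)^2\,x\cdot\nabla f\,dx=0 .$$
By (3.3), $E[(W-V)\eta(V)]=0$, so $D=E[(V-W)\eta(W)]$. Also $E[W\eta(W)]=rI'/4-I$. Substituting gives
$$rI'-(p+4)I=-2D+\int\eta(w)^2\,x\cdot\nabla f\,dx.$$
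The same identity holds for the set $\mathbb R^p$, with $w=|x|^2$ and $D=0$. Subtract it. Then use $\eta(w)^2\ge\eta(|x|^2)^2$ and the bound $|x\cdot\nabla f|\le C\rho f$ on $K(r)$. □

Thus, up to a small correction, the relative error can only grow as the scale shrinks. It is important that the correction is proportional to $\Theta$ itself. This is where the Lipschitz condition is needed.

## 4. PERSISTENCE OF FLATNESS

Suppose $\rho\le\delta_0$. On $\frac12K(r)$ we have $w\le r^2/2$, so $I$ is comparable to $r^4\operatorname{vol}K(r)$. By convexity, $cr^{p-1}\rho\le\operatorname{vol}K(r)\le C\rho^p$. Therefore
$$c\kappa-C\le\Theta\le C_1\kappa^p.\tag{4.1}$$
We now show that the monotonicity is strict, at a definite rate, when the elongation is large.

**LEMMA 4.1.** *There are $\delta\in(0,\delta_0]$, $\Lambda_0\ge2$ and $\gamma\in(0,1]$ such that, for $a\in S\cap Q_3$,*
$$\Lambda_0r\le\rho(a,r)\le\delta\quad\text{implies}\quad r\Theta'(r)\le-\gamma\Theta(r).$$

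PROOF. Take $e$ from Lemma 3.1, so that $|e|\ge c\rho$, and let $\ell(x)=e\cdot x/|e|^2$. The function $e\cdot\nabla(\ell\,\eta(w)^2f)$ integrates to zero. For small $\delta$ this gives
$$4E[\ell(X)(e\cdot Y)\eta(W)]\ge(1-C\rho)I\ge I/2.\tag{4.2}$$
We compare the left side with the same expression containing $\eta(V)$.

By (3.2) and (3.4), both $P(U)$ and $P(\Delta\ne0)$ are at most $C\operatorname{vol}K(r)\le Cr^{-4}I$. By (3.6), $|e\cdot Y|\le\max\{r^2,V\}$. Self-consistency therefore gives
$$E[\ell(X)(e\cdot Y)\eta(V)]=|e|^{-2}E[(e\cdot Y)^2\eta(V)]\le|e|^{-2}r^6P(U)\le C\kappa^{-2}I.$$

By (3.2), $|\ell(X)|\le C\max\{1,W/r^2\}$. If $\Delta\ne0$, then $\min\{W,V\}<r^2$, and so $|\ell(X)(e\cdot Y)|\le C(r^2+|W-V|)$. From (3.7) and the Cauchy–Schwarz inequality,
$$E[|\ell(X)(e\cdot Y)|\Delta]\le C(r^2E\Delta+D)\le C(\sqrt{ID}+D).$$
Thus (4.2) implies $1\le C(\kappa^{-2}+\sqrt{D/I}+D/I)$.

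If $\Lambda_0$ is large, it follows that $D\ge c_2I\ge c_2r^{p+4}\Theta$, with $c_2$ independent of $\delta$. Insert this in (3.8) and decrease $\delta$. □

**THEOREM 4.1.** *There are $\Lambda\ge2$ and $\alpha\in(0,1)$ such that the following holds with $r_0=\delta/\Lambda$. Suppose $a\in S\cap Q_2$, $r\le r_0$ and $\kappa(a,r)\ge\Lambda$. Then for all $b\in S\cap B(a,r)$ and $s\le r$,*
$$\kappa(b,s)\ge2(r/s)^\alpha,\tag{4.3}$$
*and $S\cap B(b,s)$ lies within $Cs(s/r)^\alpha$ of a hyperplane.*

PROOF. Let $\Theta_*=C_1\Lambda_0^p$ and $\alpha=\gamma/p$. By (4.1), there is $\Lambda_1\ge2$ such that $\kappa\ge\Lambda_1$ and $\rho\le\delta$ imply $\Theta\ge\Theta_*\kappa/\Lambda_1$.

We first pass from $a$ to $b$. With $e$ from Lemma 3.1, (3.6) gives
$$w_b(a\pm e)=w_a(a\pm e)\mp2e\cdot(b-a)+|b-a|^2\le4r^2.$$
One of the points $a\pm e$ is at distance at least $|e|$ from $b$. Hence $\rho(b,r)\ge\rho(b,2r)/4\ge|e|/4\ge c\Lambda r$. We fix $\Lambda\ge\Lambda_1$ so large that this gives $\kappa(b,r)\ge\Lambda_1$.

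Now take $b$ as the center. If $\rho(s)>\delta$, then $\kappa(s)\ge\Lambda r/s$, and (4.3) holds. Otherwise let $t$ be the largest number in $[s,r]$ with $\rho(t)\le\delta$. Either $t=r$ or $\rho(t)=\delta$. In both cases $\kappa(t)\ge\Lambda_1r/t$, so $\Theta(t)\ge\Theta_*r/t$.

By (4.1), Lemma 4.1 applies at every radius in $[s,t]$ at which $\Theta\ge\Theta_*$. So $\Theta$ stays above $\Theta_*$ as the radius decreases from $t$, and
$$\Theta(s)\ge(t/s)^\gamma\Theta(t)\ge\Theta_*(r/s)^\gamma .$$
By (4.1) this proves (4.3).

Finally, Lemma 3.1 at $(b,s)$ gives a vector $e$ with $|e|\ge cs(r/s)^\alpha$ such that $|e\cdot(y-b)|\le s^2$ on $S\cap B(b,s)$. □

## 5. LOCAL MEAN SQUARED ERROR AND JUNCTIONS

Define the scaled local error
$$h(x,r)=r^{-p-2}\int_{B(x,r)}d^2 .$$

**LEMMA 5.1.** *For $x\in Q_1$ and $s\le r\le r_0/4$, we have $h(x,s)\ge c\,h(x,r)$. For $x\in Q$ and $s\le r_0/4$, we have $h(x,s)\ge c\sigma^2$.*

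PROOF. First let $a\in S\cap Q_2$ and $s\le r\le r_0$. Clearly $h(a,\cdot)\le C$. We use three further facts.

(a) If $\kappa(a,s)\ge2$, then $h(a,2s)\ge c$. Indeed, $K(a,s)$ contains a point $x$ with $|x-a|=2s$. There $d(x)^2\ge3s^2$, so $d\ge s/2$ on $B(x,s)$.

(b) If $\kappa(a,s)<2$, then $\Theta(s)\le Ch(a,2s)$. Indeed, the difference of squares defining $\Theta(s)$ is at most $2s^2d^2$, and it vanishes outside $B(a,2s)$.

(c) $\Theta(r)\ge c\,h(a,r/2)$, because the difference of squares is at least $r^2d^2$ on $B(a,r/2)$.

In case (b), Theorem 4.1 shows that $\kappa(a,\cdot)<\Lambda$ on $[s,r_0]$. There (3.8) gives $\Theta'\le C\Theta$, so $\Theta(r)\le C\Theta(s)$. In both cases, therefore, $h(a,2s)\ge c\,h(a,r/2)$. This proves the first claim for centers in $S\cap Q_2$ and radii up to $r_0/2$.

Now let $x\in Q_1$. If $d(x)\le s/2$, put $a=\pi(x)$ and use $B(a,s/2)\subset B(x,s)$ and $B(x,r)\subset B(a,2r)$. If $d(x)>s/2$, then $h(x,s)\ge c\,d(x)^2/s^2$, while $h(x,r)\le C(1+d(x)/r)^2\le Cd(x)^2/s^2$.

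The first claim shows that $h(x,r_0/4)$ and $h(x',r_0/4)$ are comparable when $x,x'\in Q$ and $|x-x'|\le r_0/8$. Since $Q$ is compact and connected, they are comparable for all $x,x'\in Q$. Covering $Q$ by finitely many balls gives $\sigma^2\le Ch(x,r_0/4)\le Ch(x,s)$. □

This proves Theorem 2.2(i). From now on assume $\sigma>0$, and put $L=\log(2+1/\sigma)$. For $r\le r_0$ let
$$J_r=\{a\in S\cap Q:\ \kappa(a,s)<\Lambda\text{ for all }s\in[r,r_0]\}.$$
We bound the size of $J_r$ by the counting method of Cheeger and Naber (2013). Define
$$G(a,s)=s^{-p-4}\int_{B(a,s)}[(x-\pi(x))\cdot(\pi(x)-a)]^2\,dx,\qquad q(a,s)=\frac{G(a,s)}{h(a,s)} .$$
The integrand vanishes if $S$ is a cone with vertex $a$. The next lemma says that $S$ is nearly such a cone at most scales.

**LEMMA 5.2.** *Let $0<\theta\le1/2$ and $s_i=\theta^ir_0/32$, $i\ge0$. For $a\in J_r$,*
$$\sum_{i:\,s_i\ge r}q(a,s_i)\le CL.$$

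PROOF. Let $r\le s\le r_0/8$. On $B(a,s/2)$ both $w_a$ and $|\pi-a|^2$ are at most $s^2$, so $\Delta=|W-V|$ there. By (3.7), $s^{-p-4}D(s)\ge cG(a,s/2)$.

By (4.1), facts (a)–(c) and Lemma 5.1,
$$c\sigma^2\le\Theta(s)\le Ch(a,2s)\le Ch(a,s/2)\le C .$$
Dividing (3.8) by $s\Theta(s)$ and integrating gives
$$\int_r^{r_0/8}q(a,s/2)\,\frac{ds}s\le CL.$$
Lemma 5.1 also gives $q(a,s_i)\le Cq(a,s/2)$ for $s\in[2s_i,4s_i]$. These intervals do not overlap, and the claim follows. □

**LEMMA 5.3.** *For each $\theta\in(0,1/2]$ there is $\epsilon_\theta>0$ with the following property. Let $4\Lambda r\le s\le r_0/32$. Suppose $A\subset J_r$ has diameter at most $s/2$, and $q(a,s)\le\epsilon_\theta$ for all $a\in A$. Then $A$ lies within $\theta s$ of an affine subspace of dimension $p-2$.*

PROOF. Otherwise there are $a_0,\dots,a_{p-1}\in A$, each at distance more than $\theta s$ from the affine span of its predecessors. Take $a_0=0$. Let $\nu$ be a unit normal to the span of these points, and put $x_0=s\nu/4$. Since $\kappa(0,s/(4\Lambda))<\Lambda$, we have $w(x_0)>s^2/(16\Lambda^2)$.

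On $B(0,s/2)$ we have $|\pi|\le s$, so $w$ is $2s$-Lipschitz there. Let $\tau=1/(128\Lambda^2)$. For $x\in B(x_0,\tau s)$,
$$2x_0\cdot\pi(x)\ge w(x)-2\tau s^2\ge w(x_0)-4\tau s^2\ge s^2/(32\Lambda^2).$$
Thus the $p$ vectors $\pi(x)-a_i$ have lengths at most $2s$, and their determinant has absolute value at least $c\,\theta^{p-1}s^p$. It follows that
$$s^2d(x)^2\le C_\theta\sum_i[(x-\pi(x))\cdot(\pi(x)-a_i)]^2 .$$
Integrate, using $B(x_0,\tau s)\subset B(a_i,s)\subset B(x_0,2s)$. We obtain
$$h(x_0,\tau s)\le C_\theta\sum_iG(a_i,s)\le C_\theta\,\epsilon_\theta\,h(x_0,2s).$$
Since $h(x_0,2s)>0$, this contradicts Lemma 5.1 when $\epsilon_\theta$ is small. □

**LEMMA 5.4.** *For every $\beta>0$ there are $C$ and $N$ such that, for all $r\le r_0$, the set $J_r$ is covered by at most $C(2+1/\sigma)^Nr^{-(p-2+\beta)}$ sets of diameter at most $r/2$.*

PROOF. Let $n$ be the number of indices $i$ with $s_i\ge4\Lambda r$. Call $i<n$ *bad* for $a$ if $q(a,s_i)>\epsilon_\theta$. By Lemma 5.2, each $a\in J_r$ has at most $M=CL/\epsilon_\theta$ bad indices. Divide $J_r$ into at most $2^n$ classes according to the set of bad indices.

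Split each class into at most $C$ pieces of diameter at most $s_0/2$. At step $i$, split every piece into pieces of diameter at most $s_{i+1}/2$. This requires at most $C_p\theta^{-p}$ pieces if $i$ is bad. By Lemma 5.3, it requires at most $C_p\theta^{-(p-2)}$ otherwise. Here $C_p$ depends only on $p$.

After $n$ steps there are at most $C(2C_p)^n\theta^{-(p-2)n-2M}$ pieces in all, each of diameter at most $2\Lambda r$. Choose $\theta$ with $2C_p\le\theta^{-\beta}$, and note that $\theta^{-n}\le C_\theta/r$. One more bounded subdivision finishes the proof. □

## 6. THE DIMENSION GAP

We need a volume bound for flat sets. Bounds of this kind are familiar from Reifenberg-type theorems (David and Toro, 2012), and the version below has a short direct proof.

**LEMMA 6.1.** *Let $A\subset B(0,1)$ be compact. Suppose that for all $b\in A$ and $s\le1$, the set $A\cap B(b,s)$ lies within $C_0s^{1+\alpha}$ of a hyperplane. Then for $\varepsilon\le1$ the $\varepsilon$-neighborhood of $A$ has volume at most $C\varepsilon$, where $C$ depends only on $p,C_0,\alpha$.*

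See the Appendix for a proof.

PROOF OF THEOREM 2.2(ii). Let $a\in(S\cap Q)\setminus J_r$. Theorem 4.1 applies at some radius in $[r,r_0]$. By Lemma 6.1 and scaling, the $\varepsilon$-neighborhood of $S\cap B(a,r)$ has volume at most $C\varepsilon r^{p-1}$ for $\varepsilon\le r$.

Put $r_j=2^{-j}r_0$. Given $\varepsilon\le r_0$, choose $k$ with $r_{k+1}<\varepsilon\le r_k$. Then $S\cap Q$ is the union of
$$(S\cap Q)\setminus J_{r_0},\qquad J_{r_j}\setminus J_{r_{j+1}}\ \ (0\le j<k),\qquad J_{r_k}.$$
Cover the first set by at most $C$ balls of radius $r_0$ centered in it. Cover the others by balls of radius $r_{j+1}$ and $r_{k+1}$, respectively, centered in them, using Lemma 5.4 with $\beta=1/2$. The $\varepsilon$-neighborhood of $S\cap Q$ then has volume at most
$$C(2+1/\sigma)^N\Big(\varepsilon+\varepsilon\sum_jr_j^{1/2}+\varepsilon^{3/2}\Big)\le C(2+1/\sigma)^N\varepsilon .$$
A maximal $\varepsilon$-separated subset of $S\cap Q$ therefore has at most $C(2+1/\sigma)^N\varepsilon^{1-p}$ points. This bounds the Hausdorff measure.

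For the probability bound with small $\varepsilon$, apply the volume estimate to $Q_1$ in place of $Q$. For larger $\varepsilon$ the bound is trivial. □

PROOF OF THEOREM 2.1. If $\Omega\not\subset S$, then $\sigma>0$ for all sufficiently large $Q$. Let $J$ be the set of $a\in S\cap\Omega$ for which $\kappa(a,s)$ stays bounded as $s\to0$. By Theorem 4.1, $J\cap Q=\bigcap_rJ_r$. The same theorem shows that each point of $(S\cap\Omega)\setminus J$ is flat and has a neighborhood free of $J$. Lemma 5.4 bounds the dimension of $J$. This proves (ii).

Theorem 2.2 gives the finiteness in (i). For rectifiability we use Corollary 1.3 of Azzam and Tolsa (2015). It states that a measurable set $A$ with $\mathcal H^m(A)<\infty$ is $m$-rectifiable if and only if, for $\mathcal H^m$-almost every $b\in A$,
$$\int_0^1\inf_H\ s^{-m-2}\int_{A\cap B(b,s)}\operatorname{dist}(y,H)^2\,d\mathcal H^m(y)\,\frac{ds}s<\infty,$$
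where $H$ ranges over $m$-planes.

Take $m=p-1$ and $A=S\cap B(a,r)$, with $a$ and $r$ as in Theorem 4.1. Lemma 6.1, rescaled to $B(b,s)$, gives $\mathcal H^{p-1}(A\cap B(b,s))\le Cs^{p-1}$ for $b\in A$ and $s\le r$. The infimum is then at most $C(s/r)^{2\alpha}$, so $A$ is rectifiable. Countably many such sets cover $(S\cap\Omega)\setminus J$, and $\mathcal H^{p-1}(J)=0$. This proves (i).

Part (iii) is proved in the Appendix. □

## 7. SELF-CONSISTENT SETS AND THE $k$-MEANS ALGORITHM

Call a finite set a *$k$-means fixed point* of a sample if the observations can be assigned to nearest points of the set so that each point is the mean of a nonempty cluster. Pollard (1981) describes the limits of globally optimal fixed points when $k$ is fixed. Tarpey and Flury (1996) show that self-consistent points can converge to a circle as $k\to\infty$. Our theorems constrain every limit, whatever the number of clusters and the starting values.

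**THEOREM 7.1.** *Suppose $f$ is positive and locally Lipschitz on $\mathbb R^p$, and let $X_1,X_2,\dots$ be independent copies of $X$. With probability one, the following holds for every choice of fixed points $S^{(n)}$ of $X_1,\dots,X_n$. Every subsequence of $S^{(n)}$ has a convergent subsequence, and each limit is self-consistent for $X$. Hence each limit is either $\mathbb R^p$ or a $(p-1)$-rectifiable set of locally finite $\mathcal H^{p-1}$ measure.*

PROOF. Almost surely the empirical distributions converge weakly to that of $X$, and the sample means of $|X_i|$ converge to $E|X|$. Fix such a sample sequence.

By Jensen's inequality, some center has norm at most the sample mean of $|X_i|$. The distance functions are therefore locally bounded and 1-Lipschitz, so subsequential limits $S$ exist.

Along such a subsequence, consider the empirical law of the pairs (observation, assigned center). These laws are tight. Any weak limit has first marginal $f$ and is carried by $\{(x,y):y\in S,\ |x-y|=d(x)\}$. It is thus the law of $(X,\pi(X))$. For continuous $\varphi$ with compact support, the empirical mean of $(x-y)\varphi(y)$ is zero. By uniform integrability, $E[(X-Y)\varphi(Y)]=0$. Now apply Theorem 2.1. □

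In particular, if the cluster means become dense in one ball, or in any set of dimension greater than $p-1$, then they become dense in the whole space.

## 8. DISCUSSION

For positive, locally Lipschitz densities, the results give a converse to the unification proposed by Tarpey and Flury. Self-consistency and the nearest-point rule together force every nontrivial approximation to be distributed on points, curves and surfaces. The nearest-point rule cannot be dropped. Any integrable $Y$ is self-consistent for $Y$ plus independent, centered normal noise.

Formula (3.8) plays the role that the monotonicity of area ratios plays for minimal surfaces (Allard, 1972). One difference is that no dimension has to be specified to state it. The dimension bound comes out of the argument.

Several questions remain open. We have not shown that $S$ is a manifold in a full neighborhood of a typical point. Theorem 2.3 excludes fractal parts in the distribution of $Y$, but we have not shown that a self-consistent set of dimension below $p-1$ must have integer dimension. Finally, Example 2.1 with $n\to\infty$ shows that the exponent $N$ in Theorem 2.2 cannot in general be smaller than one, and we do not know its best value.

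## APPENDIX: PROOFS OF SELECTED RESULTS

PROOF OF THEOREM 2.3. The function $\psi(x)=(|x|^2-d(x)^2)/2$ is convex, and $\pi(x)$ is a subgradient at $x$. By Alexandrov's theorem (Villani, 2009, Theorem 14.25), for almost every $x$ there is a symmetric matrix $H$ such that, with $y=\pi(x)$,
$$\pi(x+v)=y+Hv+o(|v|),\qquad w_y(x+v)=v\cdot Hv+o(|v|^2).\tag{A.1}$$

Given $Y=y$, the law of $X$ is carried by $D_y$ and has mean $y$. The mean of a distribution lies in the relative interior of the closed convex hull of its support. So for almost every value $x$ of $X$ there is $t>0$ with $y-t(x-y)\in D_y$. Equivalently,
$$-2t(x-y)\cdot u\le|u|^2\quad\text{for all }u\in S-y.\tag{A.2}$$
Discard a set of probability zero, and let $F_m$ be the set of remaining $x$ at which $H$ has rank $m$.

Fix $x\in F_m$, and let $T$ be the range of $H$. For $v\in T^\perp$ and $u\in S-y$, equations (3.1), (A.1) and (A.2) give
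$$2v\cdot u\le(1+1/t)|u|^2+o(|v|^2).$$
Take $v=\lambda u^\perp$, where $u^\perp$ is the component of $u$ in $T^\perp$. Let $u\to0$ and then $\lambda\to\infty$. This shows that $|u^\perp|=o(|u|)$, so every blow-up at $y$ lies in $T$. By the first part of (A.1), every blow-up also contains $T$. Since $2(x'-y)\cdot u\le|u|^2$ for $x'\in D_y$, it follows that $D_y-y\subset T^\perp$. If $m=0$, then $y$ is isolated and belongs to $S_0$.

Let $m\ge1$. Since $\pi$ is differentiable on $F_m$, this set is a countable union of measurable pieces on which $\pi$ is Lipschitz (Federer, 1969, 3.1.8). Subdivide so that on each piece a fixed coordinate projection $\Pi:\mathbb R^p\to\mathbb R^m$ is injective on $T$. For each corresponding $y$ there is an integer $j$ such that $|\Pi u|\ge|u|/j$ for all $u\in S-y$ with $|u|\le1/j$. A further countable subdivision therefore makes $\Pi$ injective on the image under $\pi$ of each piece.

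On a piece, $\Pi\circ\pi$ is Lipschitz with derivative of rank $m$, and each of its fibers lies in one domain of attraction. By the coarea formula, a measurable subset of the piece is Lebesgue null if it meets almost every fiber in an $\mathcal H^{p-m}$-null set. This has two consequences.

First, $\dim D_{\pi(x)}\ge p-m$ for almost every $x\in F_m$. For these $x$ we have $\pi(x)\in S_m$ and $T=(D_y-y)^\perp$. Second, $F_m\cap\pi^{-1}(A)$ is null whenever $\mathcal H^m(A)=0$. Thus the law of $Y$ on $S_m$ is absolutely continuous with respect to $\mathcal H^m$.

Menne and Santilli (2019, Theorem 4.12) prove that, for every closed set, $\{y:\dim D_y\ge p-m\}$ is a Borel set covered up to an $\mathcal H^m$-null set by countably many $m$-dimensional $C^2$ manifolds. In particular, $\mathcal H^m$ is $\sigma$-finite on $S_m$, and the Radon–Nikodym theorem gives $g_m$. □

PROOF OF LEMMA 6.1. Let $A_t$ be the closed $t$-neighborhood of $A$, and let $v(t)$ be its volume. Put $\zeta=\alpha/(2+\alpha)$ and $R=t^{1-\zeta}$, so that $R^{1+\alpha}=t^{1+\zeta}$. For small $t$ and any $z$, the set $A\cap B(z,2R)$ lies within $u=Ct^{1+\zeta}\le t/2$ of a hyperplane $H$. Let $\Phi$ be the affine map that fixes $H$ and doubles the coordinate normal to it. Put $t'=(t-u)/2$.

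If $x\in B(z,R)$ is within $t'$ of $y\in A$, then $|\Phi x-y|\le2t'+u=t$ and $|\Phi x-x|\le t'+u\le t$. Since $\Phi$ doubles volume,
$$2\operatorname{vol}(A_{t'}\cap B(z,R))\le\operatorname{vol}(A_t\cap B(z,R+t)).$$
Integrating over $z$ gives $2v(t')\le(1+t^\zeta)^pv(t)$. Hence
$$v(t')/t'\le(1+Ct^\zeta)\,v(t)/t .$$
Iterate from a fixed small $t$. Since $t/4\le t'\le t/2$, the product of the factors converges. Monotonicity of $v$ handles the intermediate values. □

PROOF OF THEOREM 2.1(iii). Let $a=0\in J$ be interior to $Q$, where $\sigma>0$. Let $\Gamma=\lim S/s_n$ be a blow-up, with distance function $d_\Gamma$ and projection $\pi_\Gamma$. The rescaled projections converge to $\pi_\Gamma$ wherever the latter is unique.

Lemma 5.2 with $\theta=1/2$ implies $G(0,s)\to0$ as $s\to0$. Hence $(x-\pi_\Gamma(x))\cdot\pi_\Gamma(x)=0$ almost everywhere, that is, $x\cdot\nabla d_\Gamma^2=2d_\Gamma^2$. So $d_\Gamma$ is homogeneous and $\Gamma$ is a cone. By Lemma 5.1, $\Gamma\ne\mathbb R^p$.

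Since $\kappa(0,s)<\Lambda$ for $s\le r_0$, we have $w(x)\ge|x|^2/\Lambda^2$ on $B(0,r_0)$. On $D_y$ we have $w(x)\le2|x||y|$. As $D_y$ is convex and contains $y$, it follows that $D_y\subset B(0,2\Lambda^2|y|)$ for small $y$. Dominated convergence now gives
$$\int(x-\pi_\Gamma(x))\,\varphi(\pi_\Gamma(x))\,dx=0\tag{A.3}$$
for continuous $\varphi$ with compact support, and hence for bounded Borel $\varphi$ with bounded support. Also $|x|^2-d_\Gamma(x)^2\ge|x|^2/\Lambda^2$.

Let $p=2$. By the last inequality, every component of the complement of $\Gamma$ is a sector of some angle $2\omega<180^\circ$. Consider a ray bounding such a sector. Let $2\omega'$ be the angle of the complementary sector on its other side, with $\omega'=0$ if there is none. The domain of attraction of a point $y\ne0$ on the ray is a perpendicular segment, extending $|y|\tan\omega$ to one side and $|y|\tan\omega'$ to the other. By (A.3), $\omega'=\omega$. Continuing around the origin shows that $\Gamma$ consists of $n\ge3$ equally spaced rays.

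Finally, suppose $b_n\in J\setminus\{0\}$ and $b_n\to0$. Take $s_n=|b_n|$, and pass to a subsequence along which $S/s_n\to\Gamma$ and $b_n/s_n\to b$. Some $x\ne b$ has $b$ as a nearest point in $\Gamma$, so $w_{b_n}(s_nx)=o(s_n^2)$. For every $\tau>0$, then, $\kappa(b_n,\tau s_n)\ge|x-b|/(2\tau)$ for large $n$. With $\tau$ small, this contradicts $\kappa(b_n,\cdot)<\Lambda$ on $(0,r_0]$. Thus $J$ is discrete and closed in $\Omega$. □
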